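\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Communication Limits of Federated Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Frank-Wolfe methods send very short messages, but their dimension-free rates are slower than centralized ones. We show that this slowdown is unavoidable. For smooth non-convex losses on the $\ell_1$ ball in dimension $p\ge\varepsilon^{-2}$, reaching Frank-Wolfe gap $\varepsilon$ takes $\varepsilon^{-3+o(1)}$ bits. The bound holds already for two clients, and for every randomized protocol, with unlimited local computation and free messages from the server. The $\mathcal O(\varepsilon^{-3})$ guarantee of \textsc{FedFW} therefore has the optimal exponent. We also show that $\mathcal O(\varepsilon^{-3}\log p)$ bits suffice in total for any number of clients. Beyond the $\ell_1$ ball, we relate communication to metric entropy. On non-degenerate uniformly convex domains with entropy of order $s^{-\alpha}$ at scale $s$, a fixed number of clients needs $\varepsilon^{-\max\{2,1+\alpha\}+o(1)}$ bits, and a Frank-Wolfe method attains this. The nuclear-norm ball is an exception: for large matrices, sketching saves a factor of about $1/\varepsilon$ there.
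\end{abstract}

\section{Introduction}

We determine how much communication Federated Learning (FL) needs on the domains for which Frank-Wolfe (FW) methods are designed. The problem is
\begin{equation}\label{eq:problem}
\min_{x\in\dom}~F(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only client $i$ knows $f_i:\R^p\to\R$, and $\dom$ is an origin-symmetric convex body inside the Euclidean unit ball $\mathbb B$. We write $\norm\cdot$ for the Euclidean norm. A loss is \emph{admissible} if $\nabla f_i$ is $1$-Lipschitz and $\norm{\nabla f_i(0)}\le1$. It need not be convex. The goal is a point $x\in\dom$ with
\[
\gap_F(x):=\max_{x'\in\dom}\ip{\nabla F(x)}{x-x'}\le\varepsilon .
\]
For smoothness $L$, radius $R$ and $\norm{\nabla f_i(0)}\le LR$, replace $\varepsilon$ by $\varepsilon/(LR^2)$ throughout.

Centralized FW reaches this goal in $\mathcal O(\varepsilon^{-2})$ iterations \cite{lacoste}. A direct federated implementation sends a dense gradient in each of them. Dadras, Banerjee, Prakhya and Yurtsever \cite{fedfw} proposed \textsc{FedFW}, whose clients upload just one extreme point of $\dom$ per round. On the $\ell_1$ ball this is a signed index. The price is a slower rate: $\mathcal O(\varepsilon^{-3})$ rounds for non-convex losses, and $\mathcal O(\varepsilon^{-2})$ rounds for $\varepsilon$-suboptimality with convex losses. They name these rates as the main limitation of the method, and leave better bounds, with multiple local steps, as future work.

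Our main result is that on the $\ell_1$ ball no method with such short messages has a better dimension-free exponent. The convex case follows from a classical argument that applies even to linear losses. The non-convex case needs a new construction, which forces the clients to solve almost $1/\varepsilon$ independent problems, each as hard as a linear one. The same construction gives the optimal exponent on a broad class of other domains. On the $\ell_q$ ball with $1\le q<2$, for example, it is $(2+q)/(2-q)$.

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} defines the model and treats the $\ell_1$ ball (Theorem~\ref{thm:l1}). Section~\ref{sec:other} gives the entropy bounds (Theorems~\ref{thm:upper} and~\ref{thm:lower}) and treats the nuclear-norm ball (Theorem~\ref{thm:nuclear}). Section~\ref{sec:conclusions} lists what remains open. The proofs are in the appendices.

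\section{Related Work}\label{sec:related}

\paragraph{Federated Learning.}
Tsitsiklis and Luo \cite{tl} began the study of the number of bits needed for convex optimization. Later work covers many clients and randomized protocols \cite{ak}, as well as regression and linear programming \cite{ghadiri}. For non-convex stationarity, the lower bounds under compression in \cite{huang,tyurin} apply to zero-respecting algorithms with prescribed compressors, on unconstrained problems. We make no assumption on the algorithm or on how it encodes its messages.

\paragraph{Frank-Wolfe Algorithm.}
FW tolerates inexact linear minimization \cite{jaggi}, and our upper bounds rely on this. One of them also uses the \textsc{Spider} estimator \cite{spider}, which was combined with FW in \cite{spiderfw} and with quantization in \cite{qfw}. Bellet et al.\ \cite{bellet} prove communication bounds for a different, convex problem, in which the atoms are divided among the machines. For problem \eqref{eq:problem} on the high-dimensional $\ell_1$ ball with two clients, we know of no earlier lower bound for arbitrary protocols beyond the $\Omega(\varepsilon^{-2})$ bound of Remark~\ref{rem:convex}.

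\paragraph{Stationary Points and Local Search.}
Finding a stationary point takes $\Omega(\varepsilon^{-2})$ gradient queries in high dimension \cite{carmon}, and this was recently shown in fixed dimension too \cite{dimseven}. Such bounds do not apply to clients who know their entire losses. Our rule for selecting a stage is related to the smoothed progress indicator of \cite{arjevani}.

The closest communication bounds concern local search \cite{bdn} and potential games \cite{br}. The bound of \cite{br} is polynomial, with an exponent that is not tight. We borrow from that work the use of auxiliary variables that report private information. Our reduction from set disjointness follows the random self-reduction of G\"o\"os and Pitassi \cite{gp}, which builds on \cite{hn}.

\section{Communication Complexity on the $\ell_1$ Ball}\label{sec:main}

A deterministic protocol is a finite binary tree. Each inner node names a client, who chooses the next bit as an arbitrary function of its loss. Each leaf carries an output in $\dom$. A randomized protocol draws the tree using shared randomness, and its cost is the largest possible depth. All clients see all bits, so messages from the server are free. The model covers local steps, error feedback, client sampling and every kind of compression.

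Let $\CC_n(\dom,\varepsilon)$ be the least cost of a protocol that, for all admissible losses, outputs a point with $\gap_F\le\varepsilon$ with probability at least $2/3$. The letters $c$ and $C$ denote positive absolute constants.

\subsection{Complexity Guarantees}

Write $\mathbb B_q^p$ for the unit $\ell_q$ ball of $\R^p$.

\begin{theorem}\label{thm:l1}
For all sufficiently small $\varepsilon$, all $n\ge2$ and all $p\ge\varepsilon^{-2}$,
\[
\varepsilon^{-3}\,e^{-C\sqrt{\ln(1/\varepsilon)}}~\le~\CC_n(\mathbb B_1^p,\varepsilon)~\le~C\varepsilon^{-3}\ln p .
\]
\end{theorem}

\begin{remark}
An extreme point of $\mathbb B_1^p$ takes $\lceil\log_2 2p\rceil$ bits. Fix $n$ and take $p=\lceil\varepsilon^{-2}\rceil$. Every method that uploads one extreme point per client per round then needs $\varepsilon^{-3+o(1)}$ rounds, however many local steps it takes. This includes \textsc{FedFW} and its augmented Lagrangian variant \textsc{FedFW+}. For admissible losses, the constants in the $\mathcal O(\varepsilon^{-3})$ bound of \cite[Theorem 2]{fedfw} do not depend on $p$. Its proof also bounds the average gap, so a random iterate is a valid output. The exponent of that theorem is thus optimal.
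\end{remark}

\begin{remark}\label{rem:convex}
The convex exponent of \textsc{FedFW} is optimal too, by the standard argument for heavy hitters. For $a_1,a_2\in\{0,1\}^Q$, let
\[
f_i(x_0,y)=-\big(\ip{a_i}{y}+\tfrac34x_0\big)/\sqrt{Q+1}\qquad\text{on }\mathbb B_1^{Q+1}.
\]
A point with suboptimality below $1/(8\sqrt{Q+1})$ has $x_0>1/2$ exactly when $a_1$ and $a_2$ have disjoint supports. Deciding this takes $\Omega(Q)$ bits \cite{ks,razborov}, which gives $\Omega(\varepsilon^{-2})$.
\end{remark}

\subsection{Idea of the Lower Bound}

The problem in Remark~\ref{rem:convex} costs $\varepsilon^{-2}$ bits, yet its objective varies by only $\mathcal O(\varepsilon)$ over the domain. An objective with range one has room for $1/\varepsilon$ such stages. The difficulty is to prevent a protocol from skipping them. The $\ell_1$ ball cannot hold $1/\varepsilon$ answers in coordinates of constant size, so coordinates must be reused. Reusing them must not create any easy stationary point, including a saddle.

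We place the stages at the leaves of a tree. Each leaf has a hidden key, and the key of an inner node is the sum of the keys of its children. A smooth function of few variables, which we call the controller, stores only the keys of the children of the nodes on one path. It activates the first unsolved child at each level. We prove that every approximate stationary point reveals the key of the root, and that finding this key costs as much as all stages together.

\section{Other Domains}\label{sec:other}

Let $\Ent(s)$ be the logarithm of the least number of Euclidean balls of radius $s$ that cover $\dom$. Let $\norm\cdot_\dom$ be the norm with unit ball $\dom$.

\subsection{An upper bound by metric entropy}

\begin{theorem}\label{thm:upper}
For every $\dom$, every $n$ and every $\varepsilon\le1/2$, a FW method with quantized gradient differences gives
\[
\CC_n(\dom,\varepsilon)\le Cn\,\varepsilon^{-2}\ln^2(1/\varepsilon)\Big(1+\sup_{s\ge c\varepsilon/\ln(1/\varepsilon)}s\,\Ent(s)\Big).
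\]
\end{theorem}

\subsection{Uniformly convex domains}

Put $\ell=\lceil e^{\sqrt{\ln(1/\varepsilon)}}\ln(2p)\rceil$. This is $\varepsilon^{-o(1)}$ when $p$ is polynomial in $1/\varepsilon$.

\begin{assumption}[Non-degeneracy]\label{as:ball}
$\dom$ contains the centered Euclidean ball of radius $r$ of some subspace of dimension $d\ge2\ell^2$.
\end{assumption}

\begin{assumption}[Uniform convexity]\label{as:uc}
There is $\mu\in(0,1]$ such that $\norm{(x+x')/2}_\dom\le1-\mu$ whenever $x,x'\in\dom$ and $\norm{x-x'}_\dom\ge1/40$.
\end{assumption}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $n\ge2$ under Assumption~\ref{as:ball}.
\begin{enumerate}
\item[(a)] If $\Lambda:=\ell/r$ satisfies $\Lambda^C\varepsilon\le1$, then $\CC_n(\dom,\varepsilon)\ge\Lambda^{-C}d\,\varepsilon^{-2}$.
\item[(b)] If Assumption~\ref{as:uc} also holds and $\Lambda:=\ell/(r\mu)$ satisfies $\Lambda^C\varepsilon\le1$, then
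\[
\CC_n(\dom,\varepsilon)\ge\Lambda^{-C}\,\Ent(\Lambda^C\varepsilon)/\varepsilon .
\]
\end{enumerate}
\end{theorem}

Part (b) is the main statement. It says that the clients must send about as much as $1/\varepsilon$ complete descriptions of a point of $\dom$. Part (a) serves for domains of small entropy and for the nuclear-norm ball. Substituting a power law into Theorems~\ref{thm:upper} and~\ref{thm:lower} gives matching bounds.

\begin{corollary}\label{cor:law}
Fix $n\ge2$ and $\alpha>0$, and let $\varepsilon\to0$. Suppose that $\dom$, which may depend on $\varepsilon$, satisfies both assumptions with $\ell/(r\mu)=\varepsilon^{-o(1)}$. Suppose that $\Ent(s)\le s^{-\alpha}\varepsilon^{-o(1)}$ uniformly for $s\le1$, and $\Ent(s)\ge s^{-\alpha}\varepsilon^{o(1)}$ uniformly for $\varepsilon\le s\le\sqrt\varepsilon$. Then
\[
\CC_n(\dom,\varepsilon)=\varepsilon^{-\max\{2,\,1+\alpha\}+o(1)} .
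\]
\end{corollary}

We give two examples, both with $\varepsilon^{-\alpha}\le p\le\varepsilon^{-\mathcal O(1)}$. The first is the ellipsoid with semi-axes $j^{-1/\alpha}$, $j=1,\dots,p$. The second is $\mathbb B_q^p$ with $1<q<2$ and $1/\alpha=1/q-1/2$.

Both satisfy Assumption~\ref{as:uc} with $\mu$ independent of $p$. Both contain the ball of radius $j^{-1/\alpha}$ in the first $j$ coordinates. This gives Assumption~\ref{as:ball} and, by comparing volumes, the lower bound on $\Ent$. The bound $\Ent(s)\le C_\alpha s^{-\alpha}\ln(2p)$ is classical \cite{kt,schutt}. Together with Theorem~\ref{thm:l1}, we obtain in this range of $p$
\[
\CC_n(\mathbb B_q^p,\varepsilon)=\varepsilon^{-\frac{2+q}{2-q}+o(1)}\qquad\text{for every fixed }1\le q<2 .
\]

\subsection{The nuclear-norm ball}

\begin{theorem}\label{thm:nuclear}
Fix $n\ge2$. Let $\dom$ be the nuclear-norm unit ball of $d\times d$ matrices, with $\varepsilon^{-8}\le d\le\varepsilon^{-\mathcal O(1)}$. Then $\CC_n(\dom,\varepsilon)=d\,\varepsilon^{-2+o(1)}$.
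\end{theorem}

\begin{remark}
This ball contains a Frobenius ball of radius $j^{-1/2}$ and dimension $jd$, formed by matrices supported on $j$ rows. Hence $\Ent(s)\ge cd/s^2$ for $\varepsilon\le s\le1/2$, and Theorem~\ref{thm:lower}(b) would be false without Assumption~\ref{as:uc}. The guarantee of \textsc{FedFW} uses $\varepsilon^{-3}$ rank-one messages here, so its communication bound can be improved by a factor of about $1/\varepsilon$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

On the high-dimensional $\ell_1$ ball, the $\varepsilon^{-3}$ rate of \textsc{FedFW} reflects the information that the clients must exchange. Local computation cannot improve its exponent. On uniformly convex domains with power-law entropy, the entropy determines the optimal exponent.

Several questions remain. Our lower bounds lose a subpolynomial factor. We do not determine the complexity of the $\ell_1$ ball for $p\ll\varepsilon^{-2}$, or of the nuclear-norm ball for $d<\varepsilon^{-8}$. Theorems~\ref{thm:upper} and~\ref{thm:lower} need not match when the entropy is not a power law. Finally, we settle the dependence on $n$ only for the $\ell_1$ ball.

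\appendix

\section{Analysis of the Upper Bounds}

Let $\eta=\varepsilon/100$ and $M=\lceil10^4\varepsilon^{-2}\rceil$. In all three protocols the server starts at $x^0=0$, chooses $\mathbf s^t\in\dom$, and sets $x^{t+1}=x^t+\eta(\mathbf s^t-x^t)$. It outputs $x^t$ for a uniform $t\in\{0,\dots,M-1\}$. Define
\[
\err_t=\ip{\nabla F(x^t)}{\mathbf s^t}-\min_{x\in\dom}\ip{\nabla F(x^t)}{x}.
\]
If $\mathbf s^t$ minimizes $\ip{g^t}{\cdot}$ over $\dom$, then $\err_t\le2\norm{g^t-\nabla F(x^t)}_*$, where $\norm\cdot_*$ is dual to $\norm\cdot_\dom$.

\begin{lemma}\label{lem:fw}
If $\E\,\err_t\le\varepsilon/20$ for all $t$, then the output has gap at most $\varepsilon$ with probability at least $9/10$.
\end{lemma}

\begin{proof}
Smoothness gives $F(x^{t+1})\le F(x^t)-\eta(\gap_F(x^t)-\err_t)+2\eta^2$. Also $F(0)-\min_\dom F\le2$. Summing over $t$ bounds the expected gap by $2/(\eta M)+2\eta+\varepsilon/20\le\varepsilon/10$. Apply Markov's inequality.
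\end{proof}

It suffices to bound the expected number of bits. Stopping at ten times that bound leaves success probability at least $4/5$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:l1}}

Suppose that the clients hold vectors $u_1,\dots,u_n$ of norm at most $a$. To draw a \emph{sample}, publicly choose a uniform client $i$ and a uniform $\xi\in\{\pm1\}^p$. The client rounds $\ip{u_i}{\xi}$ without bias to a neighboring point $\gamma\in a\Z$, and sends $\gamma/a$ in unary with its sign. Then $\E[\gamma\xi]=\frac1n\sum_iu_i$ and $\E\norm{\gamma\xi}_\infty^2=\E\gamma^2\le2a^2$. A sample costs $\mathcal O(1)$ bits in expectation.

Once every $\lceil1/\varepsilon\rceil$ steps, starting at $t=0$, let $g^t$ be the mean of $b_0$ samples of $\nabla f_i(x^t)$, with $a=2$. At other steps, add to $g^{t-1}$ the mean of $b_1$ samples of $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$, with $a=2\eta$.

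Martingale differences $Y_j\in\R^p$ satisfy $\E\norm{\sum_jY_j}_\infty^2\le C\ln(2p)\sum_j\E\norm{Y_j}_\infty^2$ \cite{jn}. Therefore
\[
\E\norm{g^t-\nabla F(x^t)}_\infty^2\le C\ln p\,\big(b_0^{-1}+\varepsilon^{-1}\eta^2b_1^{-1}\big).
\]
This is at most $(\varepsilon/40)^2$ for suitable $b_0=\mathcal O(\varepsilon^{-2}\ln p)$ and $b_1=\mathcal O(\varepsilon^{-1}\ln p)$. Lemma~\ref{lem:fw} applies, and the number of samples is $\mathcal O(M(\varepsilon b_0+b_1))=\mathcal O(\varepsilon^{-3}\ln p)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the duality of metric entropy \cite{ams}: for all $a,\tau>0$, the ball $a\mathbb B$ can be covered by $\exp(C\Ent(c\tau/a))$ balls of radius $\tau$ in the norm $\norm\cdot_*$. Take $\tau=\varepsilon/(40(2+\log_2M))$.

Each client first sends $\nabla f_i(0)$ to accuracy $\tau$ in this norm. At step $t\ge1$, let $2^\nu$ be the largest power of two dividing $t$. The client sends $\nabla f_i(x^t)-\nabla f_i(x^{t-2^\nu})$ to accuracy $\tau$. This vector has norm at most $a_\nu=\min\{2^{\nu+1}\eta,2\}$. The server recovers $\nabla f_i(x^t)$ to accuracy $\varepsilon/40$ by adding at most $2+\log_2M$ messages, so Lemma~\ref{lem:fw} applies.

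Each $\nu$ occurs at most $M2^{-\nu}$ times, at a cost of $1+C\Ent(s_\nu)$ bits per client, where $s_\nu=c\tau/a_\nu$. We have $s_\nu\ge c\tau/2$ and $2^{-\nu}\le Cs_\nu\ln(1/\varepsilon)$. Summing over the $\mathcal O(\ln(1/\varepsilon))$ values of $\nu$ gives the bound, which also absorbs the first message. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:nuclear}}

In this proof $\norm\cdot$ applied to a matrix is the operator norm. Let $G=\nabla F(x^t)$, so $\norm G_F\le2$. Publicly draw independent $S_1,S_2\in\R^{b\times d}$ with independent $N(0,1/b)$ entries. Put $G_1=S_1G$, $G_2=G_1S_2^\top$ and
\[
\Delta_1=\norm{G_1^\top G_1-G^\top G},\qquad\Delta_2=\norm{G_2G_2^\top-G_1G_1^\top},\qquad\Delta=\Delta_1+\Delta_2 .
\]
For fixed $Y$, a variance computation gives $\E\norm{Y^\top S_1^\top S_1Y-Y^\top Y}_F^2\le2\norm Y_F^4/b$. Hence $\E\Delta\le C/\sqrt b$.

Let $w$ be a top left singular vector of $G_2$. Normalize $G_1^\top w$ to get $v$, normalize $Gv$ to get $u$, and take $\mathbf s^t=-uv^\top$. Then
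\begin{equation}\label{eq:sketch}
\norm{Gv}^2+\Delta_1\ge\norm{G_1v}^2\ge\norm{G_1^\top w}^2\ge\norm G^2-\Delta_1-2\Delta_2 ,
\end{equation}
so $\err_t=\norm G-\norm{Gv}\le\sqrt{2\Delta}$.

The objects $G_2$, $G_1^\top w$ and $Gv$ are linear in $G$. The clients send their shares of them in turn, with each entry rounded to precision $(\varepsilon/d)^{C}$. The bound on $\E\Delta$ and inequality \eqref{eq:sketch} remain valid with the rounded $G_2$. If a vector to be normalized has norm below $\varepsilon/1000$, then \eqref{eq:sketch} gives $\norm G\le\sqrt{2\Delta}+\varepsilon/500$, and any $\mathbf s^t$ has $\err_t\le2\norm G$. Otherwise rounding changes $\err_t$ by at most $\varepsilon/100$. In both cases $\err_t\le2\sqrt{2\Delta}+\varepsilon/100$.

Thus $b=\lceil C\varepsilon^{-4}\rceil$ suffices for Lemma~\ref{lem:fw}. The expected cost is $\mathcal O(nM(d+b^2)\ln(d/\varepsilon))=d\,\varepsilon^{-2+o(1)}$. \qed

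\section{A Hard Problem for Two Clients}

Consider the complete $B$-ary tree of depth $k\ge1$. Its nodes are words over $[B]$, and it has $T=B^k$ leaves. Let $Q\ge2$ and $N=6(TQ)^3$. The numbers $j+2TQj^2$, $j\in[TQ]$, have distinct nonzero differences modulo $N$. Indeed, an integer difference has absolute value below $N/2$, its residue modulo $2TQ$ determines $j-j'$, and its value then determines $j+j'$. Distribute these numbers publicly, giving each leaf $a$ the \emph{candidates} $v_{a,1},\dots,v_{a,Q}\in\Z_N$.

For each non-root node $a$, client $i\in\{1,2\}$ holds labels $\lab^i_a:\Z_N\to\{1,2,3\}$. A vector $\mathbf t\in[Q]^T$ defines \emph{keys}: $\kappa_a=v_{a,t_a}$ at a leaf, and $\kappa_a=\sum_b\kappa_{ab}$ at an inner node. The labels are \emph{valid} if, for some $\mathbf t$ and all non-root $a$,
\[
\lab^1_a(v)=\lab^2_a(v)\iff v=\kappa_a .
\]

\begin{lemma}\label{lem:key}
A protocol that outputs the root key with probability at least $2/3$ on all valid labels has cost at least $cTQ$.
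\end{lemma}

\begin{proof}
Let $X_1,X_2\subseteq[T(Q-1)]$ be sets with at most one common element. Deciding whether they intersect takes $\Omega(TQ)$ bits \cite{ks,razborov}. We reduce this problem to ours.

Publicly draw a uniform $\mathbf t$, and a uniform bijection from $[T(Q-1)]$ to the pairs $(a,t)$ with $a$ a leaf and $t\ne t_a$. The element mapped to $(a,t)$ \emph{owns} the positions
\[
(a',\ \kappa_{a'}+v_{a,t}-v_{a,t_a}),\qquad a'\text{ a nonempty prefix of }a .
\]
Since differences are distinct and nonzero, no position has two owners, and no key position $(a',\kappa_{a'})$ is owned. Client $i$ writes label $3$ at the key positions and at the positions owned by elements of $X_i$. It writes label $i$ elsewhere. At every position, both clients then apply the same independent, public, uniform permutation of $\{1,2,3\}$. They run the protocol and accept if it outputs the root key of $\mathbf t$.

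If the sets are disjoint, the labels are valid and the clients accept with probability at least $2/3$.

Otherwise let the common element be mapped to $(a,t)$, and obtain $\mathbf t'$ from $\mathbf t$ by replacing $t_a$ with $t$. The pair $(\mathbf t,\mathbf t')$ is uniform among ordered pairs that differ at one leaf. Given this pair, the label pairs at different positions are independent. They are uniform equal pairs at the key positions of $\mathbf t$ and of $\mathbf t'$, and uniform unequal pairs elsewhere. This law is symmetric in $\mathbf t$ and $\mathbf t'$, whose root keys differ. So the clients accept with probability at most $1/2$. A constant number of repetitions separates the two cases.
\end{proof}

\section{Analysis of the Controller}

\subsection{Construction}

\paragraph{Parameters.}
For Theorem~\ref{thm:lower}, take $\Lambda$ as stated there, with $\mu=1$ in part (a). For Theorem~\ref{thm:l1}, take $\Lambda=\ell$ and $\mu=1$. We choose large absolute constants $K,C_1,C_2$ in this order, and put
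\[
\sigma=\Lambda^{-C_1},\quad\delta=\Lambda^{C_2}\varepsilon,\quad B=\lceil e^{\sqrt{\ln(1/\varepsilon)}}\rceil,\quad E_j=(KB)^{-j},\quad h_j=E_{j+1}/K .
\]
The hypotheses of the theorems allow us to assume that $\varepsilon$ is small and $\delta\le\Lambda^{-C_2}$. Let $J$ be the largest integer with $E_J\ge\delta^2$. Then $J\le2\sqrt{\ln(1/\varepsilon)}$ and $K^J\le\Lambda^{\mathcal O(1)}$. The tree has depth $k\le J$, chosen later, so
\begin{equation}\label{eq:T}
T=1/(E_kK^k)\ge\Lambda^{-\mathcal O(1)}/E_k .
\end{equation}

Extend each leaf by a path down to depth $J$. The nodes of this path share the key and labels of the leaf. These extra levels will amplify a weak signal. The branching at level $j$ is $B_j=B$ for $j\le k$ and $B_j=1$ for $j>k$.

We will always have $Q\le3p$. So for $m=\lceil C\ln(p/\varepsilon)\rceil$ there are unit vectors $c_v\in\R^m$, $v\in\Z_N$, at mutual distance at least $1$. The controller has \emph{blocks} $x_{jb}\in\R^m$ and $u_{jb}\in\R^3$, for $j\in[J]$ and $b\in[B_j]$. Their total dimension is less than $\ell^2$. A further variable $y$ is called the \emph{register}.

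\paragraph{Smooth functions.}
Fix a smooth $\psi$ that equals $1$ on $(-\infty,1/8]$, equals $0$ on $[1/4,\infty)$, and has $\psi'<0$ in between. Fix a smooth $\omega$ with $0\le\omega'\le1$, $\omega(t)=t$ for $t\le4$, and $\omega'(t)=0$ for $t\ge5$. In any dimension put
\[
\phi(x)=\psi(\norm x),\qquad P(x)=\omega(\norm x)\,x/\norm x,\qquad\chi(u)=\psi\big((\norm u^2-\tfrac32)/8\big).
\]
The map $P$ is the identity for $\norm x\le4$, is radially constant for $\norm x\ge5$, and has $\norm P\le5$ and $\norm{DP}\le1$. We call $\chi(u_{jb})$ a \emph{status}. It is $1$ exactly when $\norm{u_{jb}}^2\le5/2$, and $0$ exactly when $\norm{u_{jb}}^2\ge7/2$.

\paragraph{Verification.}
For a non-root node $a$, let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and define
\[
A^i_a(x)=\sum_v\phi(x-c_v)\,e_{\lab^i_a(v)},\qquad A_a=A^1_a+A^2_a,\qquad
L_a(x,u)=\sum_{i=1}^2\Big(\tfrac12\norm{A^i_a(x)}^2-\ip{P(u)}{A^i_a(x)}\Big).
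\]
For valid labels and $\norm u\le4$,
\begin{equation}\label{eq:lock}
\tfrac12\norm u^2+L_a(x,u)=\tfrac12\norm{u-A_a(x)}^2-\phi(x-c_{\kappa_a})^2 .
\end{equation}
Moreover, $\norm{A_a(x)}=2\phi(x-c_{\kappa_a})$ if $\norm{x-c_{\kappa_a}}<1/4$, and $\norm{A_a(x)}^2\le2$ otherwise.

\paragraph{Selection.}
Let $\Gamma_{jb}=\sum_{b'\le b}\chi(u_{jb'})$, with $\Gamma_{j0}=0$. Define
\[
w_{jb}=\psi(\Gamma_{j,b-1})-\psi(\Gamma_{jb})\quad(b<B_j),\qquad w_{jB_j}=\psi(\Gamma_{j,B_j-1}).
\]
At each level these weights are nonnegative and sum to one. If all statuses of the level are $0$ or $1$, the whole weight is on the first index with status $1$, or on $B_j$ if there is none. For a node $a=(a_1,\dots,a_j)$ put $W_a=\prod_{i\le j}w_{ia_i}$.

\paragraph{The objective.}
Level $j$ passes the sum of its stored keys upward through
\[
O_j=\psi(\Gamma_{jB_j})\sum_{v\in\Z_N^{B_j}}c_{v_1+\dots+v_{B_j}}\prod_b\phi\big((x_{jb}-c_{v_b})/2\big).
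\]
At most one summand is nonzero at any point. Each leaf $a$ has a \emph{stage loss} $U_a(y)\in\R$ and a \emph{readout} $R_a(y)\in\R^m$ with $\norm{R_a}\le2$, specified in Appendix~\ref{app:lower}. For a node $a$ of depth $j<J$ let $G_a=O_{j+1}$. For a node $a$ of depth $J$ let $G_a$ be the readout of its leaf. Define
\begin{align*}
V={}&\sum_{j,b}\tfrac12\big(E_j\norm{u_{jb}}^2+h_j\norm{x_{jb}}^2\big)+\sum_{\text{leaves }a}W_aU_a(y)\\
&+\sum_{j,b}\ \sum_{|a|=j-1}\Big(E_jW_aL_{ab}(x_{jb},u_{jb})-h_jW_{ab}\ip{G_{ab}}{P(x_{jb})}\Big).
\end{align*}

\subsection{Stationary points}

\begin{lemma}\label{lem:controller}
Let the labels be valid. Consider a point at which $|U_a(y)-U_{a'}(y)|\le E_k/K$ for all leaves $a,a'$. Suppose that for every $j$, the gradient of $V$ in each block of level $j$ has norm at most $h_j/K$. Then all blocks have norm at most $4$, and $W_a=1$ for some leaf $a$. If this leaf has $R_a(y)=c_{\kappa_a}$, then $\norm{x_{1b}-c_{\kappa_b}}<1/4$ for all $b\in[B]$.
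\end{lemma}

\begin{proof}
In this proof $c$ and $C$ do not depend on $K$.

\emph{Downward pass.} We show by induction that all statuses are $0$ or $1$. Suppose this holds above level $j$, so that $W_a=1$ for one node $a$ of depth $j-1$. Fix $b$, and write $x=x_{jb}$, $u=u_{jb}$, $A=A_{ab}$ and $c^*=c_{\kappa_{ab}}$.

Regard the statuses as independent variables, and let $\theta$ be the partial derivative of $V$ in $\chi(u)$. Since $\Gamma_{jb'}$ is nondecreasing in $b'$,
\[
\sum_{b'}\Big|\frac{\partial w_{jb'}}{\partial\chi(u)}\Big|\le2\norm{\psi'}_\infty+\int|\psi''|\le C .
\]
The function $V$ is affine in the weights of level $j$, which sum to one. For $j\le k$, moving the whole weight from one index to another changes $V$ by at most
\[
C\Big(h_j+B\sum_{i>j}E_i\Big)+E_k/K\le CE_j/K .
\]
For $j>k$ the weights are constant. The only other dependence on the status is through $O_j$ for $j\ge2$, and it contributes at most $Ch_{j-1}=CE_j/K$. Hence $|\theta|\le CE_j/K$. Now
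\begin{equation}\label{eq:gradu}
\nabla_uV=E_j\big(u-DP(u)^\top A(x)\big)+\theta\,\nabla\chi(u).
\end{equation}
For large $K$ this gives first $\norm u<4$, and then $\norm{u-A(x)}\le C/K$. In particular,
\begin{equation}\label{eq:verified}
\chi(u)<1\ \Longrightarrow\ \norm{A(x)}^2>2\ \Longrightarrow\ \norm{x-c^*}<1/4 .
\end{equation}

This holds for every $b$, so $O_j$ has zero derivative in $x$. Indeed, either $\psi(\Gamma_{jB_j})=0$, or all statuses of the level are below $1$. In the latter case every factor $\phi((x_{jb}-c_v)/2)$ is locally constant. By \eqref{eq:lock},
\begin{equation}\label{eq:gradx}
\nabla_xV=-E_jDA(x)^\top(u-A(x))-E_j\nabla(\phi^2)(x-c^*)+h_j\big(x-w_{jb}DP(x)^\top G_{ab}\big).
\end{equation}
If $\norm x>4$, the first two terms vanish and the last has norm above $2h_j$. So $\norm x\le4$.

Suppose that $0<\chi(u)<1$. Then $5/2<\norm u^2<7/2$, so $4\phi(x-c^*)^2\in[9/4,15/4]$. The middle term of \eqref{eq:gradx} then has norm at least $cE_j$. The other terms have norm at most $CE_j/K$, a contradiction for large $K$. This completes the induction.

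Since $\chi(u)$ is an extreme value of $\chi$, we have $\nabla\chi(u)=0$. Equation \eqref{eq:gradu} now gives the sharper bound
\begin{equation}\label{eq:sharp}
E_j\norm{u-A(x)}\le h_j/K .
\end{equation}

\emph{Upward pass.} Let $ab$ be the node of depth $j$ with $W_{ab}=1$, and suppose that $G_{ab}=c^*$. By hypothesis this holds for $j=J$. From \eqref{eq:gradx} and \eqref{eq:sharp},
\[
\norm{h_j(x-c^*)-E_j\nabla(\phi^2)(x-c^*)}\le Ch_j/K .
\]
The vector $-\nabla(\phi^2)(x-c^*)$ is a nonnegative multiple of $x-c^*$. Hence $\norm{x-c^*}\le C/K\le1/8$, so $\norm{A(x)}=2$ and $\chi(u)=0$.

The selected index has status $0$ only if the whole level has status $0$. By \eqref{eq:verified}, every $x_{jb'}$ is within $1/4$ of $c_{\kappa_{ab'}}$. Therefore $O_j=c_{\kappa_a}$, which is the required hypothesis at depth $j-1$. At $j=1$ we obtain the claim.
\end{proof}

\subsection{From the controller to admissible losses}

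Put $\lambda_j=\min\{1,E_j/\delta\}$. Let $\xi$ be the vector formed by the blocks, with those of level $j$ multiplied by $\sigma\lambda_j$. We place $\xi$ in a subspace $\mathcal S\subseteq\R^p$ of exactly its dimension, and $y$ in a subspace orthogonal to $\mathcal S$. Through the orthogonal projections, $V$ becomes a function of $z\in\R^p$.

For a block of unscaled norm at least $5$, only its own quadratic term in $V$ has a nonzero radial derivative. The other blocks together have scaled norm at most $5\sigma\ell$. Hence
\begin{equation}\label{eq:radial}
\ip{\nabla_\xi V}{\xi}\ge-5\sigma\ell\,\norm{\nabla_\xi V}.
\end{equation}
Also $\lambda_j\delta\le E_j$ and $h_j/K=E_j/(K^3B)$. So for large $C_1$, the gradient hypothesis of Lemma~\ref{lem:controller} follows from
\begin{equation}\label{eq:small}
\norm{\nabla_\xi V}\le8\Lambda^2\delta .
\end{equation}

Call a function \emph{tame} if, on $2\mathbb B$, its value, its gradient and the Lipschitz constant of its gradient are at most $\Lambda^{\mathcal O(1)}$. Here and in the next lemma, the exponents must not depend on $C_2$.

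\begin{lemma}\label{lem:reduction}
Suppose that the stage losses and readouts have the following properties.
\begin{enumerate}
\item[(i)] For all labels, valid or not, $U_a=U^1_a+U^2_a$, where client $i$ knows $U^i_a$ and $\sum_aW_aU^i_a$ is tame. Client $2$ knows $R_a$. On $2\mathbb B$, the derivative $DR_a$ has norm at most $\Lambda^{\mathcal O(1)}/\delta$ and Lipschitz constant at most $\Lambda^{\mathcal O(1)}/\delta^2$.
\item[(ii)] For valid labels, every $z\in\dom$ with $\gap_V(z)\le\mu\delta/20$ satisfies the hypotheses of Lemma~\ref{lem:controller}, and the selected leaf has $R_a(y)=c_{\kappa_a}$.
\end{enumerate}
Then $\CC_n(\dom,\varepsilon)\ge cTQ$ for all $n\ge2$.
\end{lemma}

\begin{proof}
Each $L_a$ is a sum of two parts, one known to each client. So $V=V^1+V^2$, where client $i$ knows $V^i$. We check that $V^i$ is tame.

The weights of each level sum to one. In the unscaled variables, the product rule therefore gives
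\begin{equation}\label{eq:weights}
\sum_{|a|=j}\big(\norm{\nabla W_a}+\norm{\nabla^2W_a}\big)\le(BJ)^{\mathcal O(1)} .
\end{equation}
The two parts of $L_a$, and the maps $P$ and $O_j$, are bounded by $B^{\mathcal O(1)}$ together with their first two derivatives. The terms of level $j<J$ have coefficients at most $E_j\le\lambda_j^2$. They involve only blocks whose scale is at least $\sigma\lambda_j/(KB)$, so they are tame. The terms of level $J$ have coefficients at most $KB\delta^2$, and all scales are at least $\sigma\delta$. With (i), they are tame too.

Hence $f_i(z)=\Lambda^{-C_3}\psi(\norm z/8)V^i(z)$ is admissible, for some $C_3$ that does not depend on $C_2$. Give $f_1$ and $f_2$ to $\lfloor n/2\rfloor$ clients each, and the zero loss to a remaining client. On $\dom$, the gradient $\nabla F$ is a fixed multiple of $\nabla V$, with factor at least $\Lambda^{-C_3}/3$. For large $C_2$, an output with $\gap_F\le\varepsilon$ has $\gap_V\le3\Lambda^{C_3}\varepsilon\le\mu\delta/20$.

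By (ii) and Lemma~\ref{lem:controller}, rounding its blocks $x_{1b}$ to the nearest codewords gives $\kappa_1,\dots,\kappa_B$. Their sum is the root key. Two parties can simulate all $n$ clients, so Lemma~\ref{lem:key} applies.
\end{proof}

\section{Analysis of the Lower Bounds}\label{app:lower}

In the first two subsections, $k$ is the largest integer with $E_k\ge12K\Lambda\delta$. Then $\lambda_k=1$, and \eqref{eq:T} gives $T\ge\Lambda^{-\mathcal O(1)}/\delta$. By \eqref{eq:weights}, $\sum_aW_aU^i_a$ is tame whenever all $U^i_a$ are. In all cases $h_J\le\delta^2$, so
\begin{equation}\label{eq:grady}
\nabla_yV=\sum_{\text{leaves }a}W_a\nabla U_a(y)+\zeta,\qquad\norm\zeta\le5\delta^2\max_a\norm{DR_a(y)} .
\end{equation}

\subsection{Proof of the lower bound in Theorem~\ref{thm:l1}}

We may take $p=\lceil\varepsilon^{-2}\rceil$. For losses that ignore further coordinates, deleting those coordinates from an output preserves feasibility and the gap. Then $\Lambda\le e^{C\sqrt{\ln(1/\varepsilon)}}$.

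Let $Q=\lfloor\delta^{-2}\rfloor$. Place $\xi$ and $y=(y_{tl})_{t\in[Q],\,l\in[3]}$ on disjoint sets of coordinates. Define $\pi$ by $\pi(0)=0$ and $\pi'(t)=3(1-\psi(t/8))$. Thus $\pi'=0$ on $(-\infty,1]$ and $\pi'=3$ on $[2,\infty)$. Put
\begin{align*}
U^i_a(y)&=\frac{\delta}{100}\sum_{t,l}\begin{cases}-\omega(100y_{tl})&\text{if }l=\lab^i_a(v_{a,t}),\\ \pi(100y_{tl})&\text{otherwise,}\end{cases}\\
R_a(y)&=\tfrac14P\Big(4\sum_{t,l}\big(1-\psi(100y_{tl}/16)\big)c_{v_{a,t}}\Big).
\end{align*}
We have $\norm{\nabla U^i_a}\le3\delta\sqrt{3Q}\le6$ and $\norm{\nabla^2U^i_a}\le C\delta$. On $2\mathbb B$, at most $10^4$ summands of $R_a$ are nonzero, so its first two derivatives are $\mathcal O(1)$. This proves (i), and gives $\norm\zeta\le\delta/10$ in \eqref{eq:grady}. On $\dom$ we have $|U_a|\le6\delta$, so any two stage losses differ by at most $E_k/K$.

Now let the labels be valid. For each leaf $a$, exactly one coordinate $(t,l)$ is chosen by both clients, and it has $v_{a,t}=\kappa_a$. The partial derivative of $U_a$ there is $-2\delta\omega'$. At the other coordinates it is $\delta(\pi'-\omega')$ or $2\delta\pi'$. All these are evaluated at $100y_{tl}$. Since $\omega'$ vanishes beyond $5$,
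\[
\ip{\nabla U_a(y)}{y}\ge-\delta\norm y_1-\delta/10 .
\]
Hence $\ip{\nabla_yV}{y}\ge-1.2\delta$ on $\dom$. By \eqref{eq:radial}, $\ip{\nabla_\xi V}{\xi}\ge-5\sigma\ell^2\norm{\nabla V}_\infty\ge-0.1\norm{\nabla V}_\infty$. Therefore
\[
\gap_V(z)=\ip{\nabla V}{z}+\norm{\nabla V}_\infty\ge0.9\norm{\nabla V}_\infty-1.2\delta .
\]

If $\gap_V(z)\le\delta/20$, then $\norm{\nabla V}_\infty\le1.5\delta$. So \eqref{eq:small} holds, and Lemma~\ref{lem:controller} selects a leaf $a$. By \eqref{eq:grady}, $\norm{\nabla U_a(y)}_\infty<2\delta$. This forces $100y_{tl}>4$ at the coordinate chosen by both clients, and $100y_{tl}<2$ at all others. Hence $R_a(y)=c_{\kappa_a}$, which proves (ii).

Lemma~\ref{lem:reduction} gives a cost of at least $cTQ\ge\Lambda^{-\mathcal O(1)}\varepsilon^{-3}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(b)}

Choose $\mathcal S$ inside the subspace of Assumption~\ref{as:ball}. Let $y$ range over $\mathcal S^\perp$, and put $\dom_0=\dom\cap\mathcal S^\perp$. Every $z=\xi+y\in\dom$ satisfies
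\begin{equation}\label{eq:section}
\norm y_\dom\le1+\norm\xi/r\le2/r .
\end{equation}
Let $s=C_4\delta/\mu$, for a large absolute constant $C_4$.

\paragraph{A code on the boundary.}
Let $\mathcal Y$ be the set of $y\in\mathcal S^\perp$ with $\norm y_\dom=1$ for which some $g\in\mathcal S^\perp$ satisfies
\begin{equation}\label{eq:support}
\norm g\le1/s,\qquad\ip gy=1,\qquad\ip g\cdot\le\norm\cdot_\dom\ \text{on }\mathcal S^\perp .
\end{equation}
Let $\mathcal C\subseteq\mathcal Y$ be a maximal set in which all differences of distinct points lie outside $\frac1{10}\dom_0+s\mathbb B$. By volume, $|\mathcal C|\le21^p$.

Given $y_0\in\dom_0$, let $y_1$ minimize $\norm{y_0-y}+s\norm y_\dom$ over $\mathcal S^\perp$. Comparing with $y=y_0$ gives $\norm{y_0-y_1}\le s$ and $\norm{y_1}_\dom\le1$. By optimality, the restriction of $\norm\cdot_\dom$ to $\mathcal S^\perp$ has a subgradient at $y_1$ of norm at most $1/s$. So $y_1=0$ or $y_1/\norm{y_1}_\dom\in\mathcal Y$.

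Now use the maximality of $\mathcal C$, and round $\norm{y_1}_\dom$ to a multiple of $1/10$. This gives
\[
\dom_0\subseteq\mathcal C'+\tfrac15\dom_0+2s\mathbb B\qquad\text{for a set }\mathcal C'\text{ with }|\mathcal C'|\le10|\mathcal C|+1 .
\]
Iterating $\nu=\lceil\log_5(2/s)\rceil$ times covers $\dom_0$ by $|\mathcal C'|^\nu$ balls of radius $3s$. Also cover the unit ball of $\mathcal S$ at radius $s$, and use \eqref{eq:section}. We obtain
\begin{equation}\label{eq:code}
\Ent(7s/r)\le\ell^2\ln(3/s)+\nu\ln(10|\mathcal C|+1).
\end{equation}
If $|\mathcal C|<9$, the right side is $\Lambda^{\mathcal O(1)}$, and the claim follows from part (a), proved below. Otherwise let $Q=\lfloor\log_3|\mathcal C|\rfloor$. Then $2\le Q\le3p$ and $Q\ge\Lambda^{-\mathcal O(1)}\Ent(7s/r)$. Choose distinct points $y_\tau\in\mathcal C$ for $\tau\in[3]^Q$, with functionals $g_\tau$ as in \eqref{eq:support}.

\paragraph{The stages.}
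Let $\tau_a=(\lab^1_a(v_{a,t}))_{t\in[Q]}$. For $\tau\in[3]^Q$, let $v_a(\tau)$ be the first candidate $v_{a,t}$ with $\tau_t=\lab^2_a(v_{a,t})$, or $v_{a,1}$ if there is none. Client $2$ knows this map, and $v_a(\tau_a)=\kappa_a$ for valid labels. Put $U^2_a=0$ and
\[
U^1_a(y)=-\delta\ip{g_{\tau_a}}{y},\qquad
R_a(y)=\sum_\tau\psi\Big(s^{-2}\,\mathrm{dist}^2\big(y,\,y_\tau+\tfrac1{20}\dom_0\big)\Big)\,c_{v_a(\tau)} .
\]
A summand is nonzero only at distance below $s/2$. By the choice of $\mathcal C$, no two summands are nonzero at the same point. The squared distance to a closed convex set has a $2$-Lipschitz gradient. Hence $DR_a$ has norm at most $C/s$ and Lipschitz constant at most $C/s^2$. Also $\norm{\nabla U_a}\le\delta/s\le1$. This proves (i).

Write $\gamma=\mu\delta/20$. For large $C_4$ we have $\norm\zeta\le\gamma$ in \eqref{eq:grady}. By \eqref{eq:section}, $|U_a|\le2\delta/r$ on $\dom$, so any two stage losses differ by at most $E_k/K$.

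Let the labels be valid and $\gap_V(z)\le\gamma$. Compare $z$ with the points of $r\mathbb B\cap\mathcal S\subseteq\dom$. By \eqref{eq:radial} and \eqref{eq:grady},
\[
\gamma\ge(r-5\sigma\ell)\norm{\nabla_\xi V}-2\delta/r-\gamma .
\]
So $\norm{\nabla_\xi V}\le8\delta/r^2$, and \eqref{eq:small} holds. Lemma~\ref{lem:controller} selects a leaf $a$ and gives $\norm\xi\le5\sigma\ell$. For large $C_1$, it follows that $\norm\xi\norm{\nabla_\xi V}\le\gamma$ and $\theta:=\norm\xi/r\le\mu/40$.

Next compare $z$ with $y_\tau\in\dom$, where $\tau=\tau_a$:
\[
\gamma\ge\ip{\nabla V}{z-y_\tau}\ge-\gamma+\delta\big(1-\ip{g_\tau}{y}\big)-2\gamma .
\]
Thus $\ip{g_\tau}{y}\ge1-\mu/5$. By \eqref{eq:section}, $y'=y/(1+\theta)$ lies in $\dom_0$, and $\ip{g_\tau}{y'}>1-\mu$. Then \eqref{eq:support} gives $\norm{(y'+y_\tau)/2}_\dom>1-\mu$. Assumption~\ref{as:uc} yields $\norm{y'-y_\tau}_\dom<1/40$. Since $\norm{y-y'}_\dom\le\theta\le1/40$, we have $y\in y_\tau+\frac1{20}\dom_0$. Hence $R_a(y)=c_{\kappa_a}$, which proves (ii).

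Lemma~\ref{lem:reduction} gives a cost of at least $cTQ\ge\Lambda^{-\mathcal O(1)}\Ent(7s/r)/\varepsilon$. Finally, $7s/r\le\Lambda^{\mathcal O(1)}\varepsilon$ and $\Ent$ is nonincreasing. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(a)}

Take $k=J$, so that $T\ge\Lambda^{-\mathcal O(1)}\delta^{-2}$ by \eqref{eq:T}. Place both $\xi$ and the register $y=\sigma\lambda_J\hat y$, with $\hat y\in\R^{\lfloor d/2\rfloor}$, in the subspace of Assumption~\ref{as:ball}. For $Q=\lfloor cd\rfloor\ge2$, choose unit vectors $g_\tau$, $\tau\in[3]^Q$, at mutual distance at least $1$. With $\tau_a$ and $v_a(\tau)$ as above, put $U^2_a=0$ and
\[
U^1_a=\frac{E_J}{10K}\Big(\tfrac12\norm{\hat y}^2-\ip{g_{\tau_a}}{P(\hat y)}\Big),\qquad R_a=\sum_\tau\phi(\hat y-g_\tau)\,c_{v_a(\tau)} .
\]
Any two stage losses differ by at most $E_J/K$. Their quadratic part is common to all leaves, so it is unaffected by the weights. The register has the same scale as a block of level $J$, and its coefficient is at most $E_J$. So (i) follows by the same estimate as for the terms of that level.

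Inequality \eqref{eq:radial} extends to $(\xi,y)$, with $\hat y$ counted as one more block. Hence $\gap_V(z)\ge(r-5\sigma\ell)\norm{\nabla V}$. For valid labels and $\gap_V(z)\le\delta/20$, we get $\norm{\nabla V}\le\delta/r$. So \eqref{eq:small} holds, Lemma~\ref{lem:controller} selects a leaf $a$, and $\norm{\nabla_{\hat y}V}\le h_J/K$.

The readout contributes at most $Ch_J$ to $\nabla_{\hat y}V$. Therefore
\[
\norm{\hat y-DP(\hat y)^\top g_{\tau_a}}\le CKh_J/E_J=C/(KB)\le1/8 .
\]
This gives $\norm{\hat y}\le4$, and then $\norm{\hat y-g_{\tau_a}}\le1/8$. So $R_a=c_{\kappa_a}$, which proves (ii). Lemma~\ref{lem:reduction} gives a cost of at least $cTQ\ge\Lambda^{-\mathcal O(1)}d\,\varepsilon^{-2}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:nuclear}}

On matrices supported on the first row, the nuclear and Frobenius norms agree. So Assumption~\ref{as:ball} holds with $r=1$ and dimension $d$. Since $\ell=\varepsilon^{-o(1)}$, Theorem~\ref{thm:lower}(a) gives the claim. \qed

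\begin{thebibliography}{99}\small
\bibitem{ak} D. Alistarh and J. H. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{ams} S. Artstein, V. Milman and S. Szarek. Duality of metric entropy. \emph{Ann. of Math.} 159, 2004.
\bibitem{bdn} Y. Babichenko, S. Dobzinski and N. Nisan. The communication complexity of local search. \emph{STOC}, 2019.
\bibitem{br} Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660.
\bibitem{bellet} A. Bellet, Y. Liang, A. Bagheri Garakani, M.-F. Balcan and F. Sha. A distributed Frank-Wolfe algorithm for communication-efficient sparse learning. \emph{SDM}, 2015.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
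\bibitem{fedfw} A. Dadras, S. Banerjee, K. Prakhya and A. Yurtsever. Federated Frank-Wolfe algorithm. arXiv:2408.10090.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff and G. Ye. Improving the bit complexity of communication for distributed convex optimization. \emph{STOC}, 2024.
\bibitem{gp} M. G\"o\"os and T. Pitassi. Communication lower bounds via critical block sensitivity. \emph{SIAM J. Comput.} 47, 2018.
\bibitem{dimseven} Gradient descent is optimal for nonconvex optimization when $d\ge7$. Preprint, arXiv:2612.39689.
\bibitem{huang} X. Huang, Y. Chen, W. Yin and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
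\bibitem{hn} T. Huynh and J. Nordstr\"om. On the virtue of succinct proofs. \emph{STOC}, 2012.
\bibitem{jaggi} M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{jn} A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.
\bibitem{ks} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM J. Discrete Math.} 5, 1992.
\bibitem{kt} A. Kolmogorov and V. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{lacoste} S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
\bibitem{razborov} A. Razborov. On the distributional complexity of disjointness. \emph{Theoret. Comput. Sci.} 106, 1992.
\bibitem{schutt} C. Sch\"utt. Entropy numbers of diagonal operators between symmetric Banach spaces. \emph{J. Approx. Theory} 40, 1984.
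\bibitem{tl} J. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. \emph{J. Complexity} 3, 1987.
\bibitem{tyurin} A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
\bibitem{spiderfw} A. Yurtsever, S. Sra and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. \emph{ICML}, 2019.
\bibitem{qfw} M. Zhang, L. Chen, A. Mokhtari, H. Hassani and A. Karbasi. Quantized Frank-Wolfe: Faster optimization, lower communication, and projection free. \emph{AISTATS}, 2020.
\end{thebibliography}

\end{document}
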